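# THE APPROXIMATION THRESHOLD FOR MAX DICUT WITH GIVEN SIZES OF PARTS AND QUOTAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ageev, Hassin, and Sviridenko gave a 0.5-approximation algorithm for finding a heaviest directed cut $\delta(X)$ with $|X|=p$. We determine how much of this guarantee survives when $X$ must also respect quotas on disjoint sets of vertices or, more generally, must be a base of a matroid. Fix a rational $\tau\in(0,1)$ and assume that the fractional base packing number is at least $1/\tau$. Our main result is that the factor $(1-\tau)/(1+(1-\tau)^2)$ is attainable in polynomial time and that every larger constant factor is NP-hard to attain, even for quotas. For matroids with two disjoint bases the threshold is $2/5$. We also consider prescribing the exact size of $X$ in each of several groups, each size being at most half of its group. Here the integrality gap of the linear relaxation is exactly $2/(3+\sqrt2)\approx0.453$, already for three groups. When the number of groups is unrestricted, some constant factor below $0.5$ is NP-hard to attain.

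**Key words.** approximation threshold, directed cut, matroid base, integrality gap, pipage rounding

**AMS subject classifications.** 68W25, 68Q17, 05B35, 90C27

## 1. Introduction

Let $G=(V,E)$ be a loopless digraph with nonnegative arc weights $w$, and let $\delta(X)$ be the set of arcs going from $X$ to $V\setminus X$. In MAX DICUT with given sizes of parts one maximizes $w(\delta(X))$ subject to $|X|=p$. Ageev, Hassin, and Sviridenko [AHS01] showed how to round a linear relaxation of this problem within a factor of $0.5$. Their proof uses a description of the basic solutions which depends on there being only one size constraint. We ask how far the theorem extends when there are more.

The simplest extension keeps the equation $|X|=p$ and adds *quotas* $|X\cap V_l|\le q_l$ on disjoint sets $V_l$. The feasible sets are then the bases of a truncated partition matroid. We write MAX DICUT OVER BASES for the problem in which $X$ ranges over the bases of an arbitrary matroid on $V$, given by an independence oracle.

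Say that a matroid has *load at most* $\tau$ if some probability distribution on its bases uses every vertex with probability at most $\tau$. Equivalently, its fractional base packing number is at least $1/\tau$. By Edmonds' base packing theorem [Sc03], the load is at most $1/k$ exactly when there are $k$ disjoint bases. Throughout, $\tau\in(0,1)$ is a fixed rational number and $\sigma=1-\tau$.

The factor $0.5$ does extend to two neighboring problems. Makarychev, Pittu, and Vakilian [MPV25] attain it for undirected cuts under any matroid constraint. Du [Du26] attains it, up to an arbitrarily small additive error, for a class of objectives that includes directed cuts when $X$ need only be independent; he credits Aggarwal with an independent proof.

For directed cuts over bases, the earlier guarantees known to us come from general submodular maximization. Lee et al. [LMNS10] obtained $1/6-\varepsilon$ for two disjoint bases. Vondrák [Vo13] showed that the packing number is the relevant parameter and obtained $\sigma/2-o(1)$ for $\tau\ge1/2$, which is $1/4-o(1)$ for two disjoint bases. Oveis Gharan and Vondrák [OV11] ruled out $0.394$ in that case in the value oracle model. Such bounds, and their computational versions [DV12], use functions that are not cut functions of digraphs. For digraphs, the strongest bound we know of is about $0.8285$, proved under the unique games conjecture for one cardinality bound [Du26].

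Our main result is that, unless P = NP, the best constant factor for MAX DICUT OVER BASES with load at most $\tau$ is exactly

$$\alpha(\tau)=\frac{\sigma}{1+\sigma^2}.$$

The lower bound (Theorem 4.2) needs only quotas and acyclic digraphs. The matching algorithm (Theorem 5.1) is deterministic. For two, three, and four disjoint bases the thresholds are $2/5$, $6/13$, and $12/25$. In particular, no fixed number of disjoint bases restores the factor $0.5$.

In the final section we treat the constraints $|X\cap V_l|=p_l$, where the groups $V_l$ partition $V$. This is the directed version of the problem studied in [MPV25]. If $p_l\le\tau|V_l|$ for all $l$ and $\tau\le1/2$, the integrality gap is exactly

$$\beta(\tau)=\frac{2\sqrt\sigma-1}{\sigma+2\sqrt\sigma-1}<\frac12,$$

and three groups suffice to approach it (Theorem 6.1). For $\tau=1/2$ and unrestricted numbers of groups, we also prove NP-hardness strictly below $0.5$ (Theorem 6.2). We make no claim about the optimality of $0.5$ for a single equation.

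Our lower bounds grow out of Example 1 of [AHS01], a digraph on three consecutive vertex classes which defeats direct pipage rounding. The second rounding of that paper escapes by moving mass from the middle class to the first. We block this move with one quota and use a second to limit the only remaining move, from the middle class to the last. The algorithms retain the idea of [AHS01] of taking the better of two pipage roundings, but they do not need basic solutions.

## 2. Pipage rounding over a base polytope

We collect here the known facts used by the algorithms. Let $P$ be the convex hull of the incidence vectors of the bases. As in [AHS01], put

$$F(x)=\sum_{ij\in E}w_{ij}\,x_i(1-x_j),\qquad L(x)=\sum_{ij\in E}w_{ij}\min\{x_i,1-x_j\}.$$

Both functions equal $w(\delta(X))$ at the incidence vector of $X$. The *linear relaxation* is $\max\{L(x):x\in P\}$. Its *integrality gap* on a class of instances is the infimum of the ratio of the integral optimum to the fractional one. The load is at most $\tau$ precisely when $P$ meets $[0,\tau]^V$.

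*Optimization.* The polytope $P$ has a polynomial-time separation algorithm [Sc03]. Hence one can solve the relaxation, or find a point of $P$ in a given rational box if one exists, in polynomial time.

*Augmentation.* For any $z\ge0$, all maximal vectors among those of the independent set polytope that are at most $z$ have the same coordinate sum [Sc03]. Consequently, if $x,u\in P$, $0\le v\le x$, and $z\ge v,u$, then there is a $y\in P$ with $v\le y\le z$.

*Rounding.* Given $x\in P$, one can find in polynomial time a base $X$ with $w(\delta(X))\ge F(x)$. This is the pipage rounding of [AS04], extended to matroids in [CCPV11]. It reaches a vertex of $P$ in polynomially many moves, each to one end of a segment through the current point in a direction $e_i-e_j$. Our $F$ is convex on such segments and can be evaluated exactly, so we always take the better end.

## 3. Two quotas: An obstacle to the factor 0.5

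In this section we describe a construction that yields both the integrality gap and the hardness result.

A *layer* $(A,B,w)$ consists of weighted arcs from a set $A$ to a disjoint set $B$, together with a partition of $A$ into $m$ *blocks* of a common size $K$. We require each vertex of $A$ to send total weight $1/m$ and each vertex of $B$ to receive total weight $K/|B|$. A *transversal* is a subset of $A$ with one vertex in each block. Write $w(S,T)$ for the weight going from $S$ to $T$, so that $w(S,B)=1$ for every transversal $S$. For an integer $q\ge2$, call the layer

- *$q$-concentrated* if $w(S,T)=1$ for some transversal $S$ and some $T\subseteq B$ with $|T|=|B|/q$;
- *$q$-flat* if $\bigl|\,w(S,T)-|T|/|B|\,\bigr|\le1/q$ for every transversal $S$ and every $T\subseteq B$.

We may split every vertex of $B$ into the same number of *twins*, which share its arc weights equally. This clearly preserves concentration. It preserves flatness because $w(S,T)-|T|/|B|$ is linear in the fractions of twins that lie in $T$, and so is extreme when all these fractions are $0$ or $1$.

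Take a layer with $K\ge q\ge1/\tau$. After splitting, assume that $|B|$ is divisible by the product of $q$ and the numerator and denominator of $\tau$. Add a set $C$ of $(\sigma/\tau)|B|$ vertices and all arcs from $B$ to $C$, with equal weights summing to

$$\lambda=\frac{\sigma}{1-\tau\sigma}.$$

Declare $X$ feasible if it contains at most one vertex of each block and

$$|X\cap C|\le\tau|C|,\qquad |X|=m+(1-1/q)|B|. \tag{3.1}$$

We call this instance the *completion* of the layer.

Its load is at most $\tau$. Indeed, choose uniformly a transversal, a $(1-1/q)\tau$ fraction of $B$, and the same fraction of $C$. The union is feasible because $|B|+|C|=|B|/\tau$.

**LEMMA 3.1.** *In the completion of a $q$-flat layer, every feasible cut has weight at most $\lambda+2/q$.*

*Proof.* Let $X$ be feasible, and put $t=|B\setminus X|/|B|$ and $c=|X\cap C|/|C|$. The set $X\cap A$ is contained in a transversal, so

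$$w(\delta(X))\le t+1/q+\lambda(1-t)(1-c).$$

Since $|X\cap A|\le m$, (3.1) gives $t-1/q\le(\sigma/\tau)c\le\sigma$. Put $s=\max\{0,t-1/q\}$. Then $0\le s\le\sigma$, $s\le t\le s+1/q$, and $c\ge\tau s/\sigma$. Hence

$$w(\delta(X))\le2/q+s+\lambda(1-s)(1-\tau s/\sigma).$$

The right side is convex in $s$. It equals $2/q+\lambda$ at $s=0$, and $2/q+\sigma+\lambda\tau\sigma=2/q+\lambda$ at $s=\sigma$. □

We shall compare this bound with $1+\lambda(1-1/q)$. Note that

$$\lim_{q\to\infty}\frac{\lambda+2/q}{1+\lambda(1-1/q)}=\frac{\lambda}{1+\lambda}=\frac{\sigma}{1+\sigma^2}=\alpha(\tau). \tag{3.2}$$

*Example 1.* Let $A$ be a single block of $q$ vertices, each joined to every vertex of $B$ by an arc of weight $1/|B|$. This layer is $q$-flat, and its completion has just two quotas. Let $x$ be $1/q$ on $A$, $1-1/q$ on $B$, and $0$ on $C$. Then $x$ is an average of incidence vectors of feasible sets, and $L(x)=1+\lambda(1-1/q)$. By Lemma 3.1 and (3.2), the integrality gap for two quotas and load at most $\tau$ is at most $\alpha(\tau)$.

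## 4. Hard layers

To turn Example 1 into a hardness result, we need layers in which its fractional value is attained by a cut that is hard to find. In the oracle setting, a similar role is played by the example of disjoint arcs in [Vo13]. Our reduction combines a two-prover game with partitions of its answer set, as in [Fe98]. The collision estimate is that of the leftover hash lemma [ILL89].

**LEMMA 4.1.** *Let $q\ge3$ be a power of $3$. There are a constant $K\ge q$ and a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a layer with block size $K$ and with $q$ dividing $|B|$. The layer is $q$-concentrated if $\varphi$ is satisfiable and $q$-flat otherwise.*

*Proof.* By [FHKS02], one can map $\varphi$ in polynomial time to a 5-regular graph which is 3-colorable if $\varphi$ is satisfiable. Otherwise, every 3-coloring leaves at least a fixed positive fraction of its edges monochromatic.

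Consider the game in which one player receives a random edge and names one of its six proper colorings. The other receives a random end of that edge and names a color. They win if they agree. The parallel repetition theorem [Ra98] says that, for a game with bounded answer sets and value bounded away from $1$, the value of the $k$-fold repetition is exponentially small in $k$.

For a large constant $k$ we therefore obtain a biregular bipartite graph with sides $U,W$ and edge set $Q$, label sets $\Sigma,\Gamma$ of sizes $K=6^k$ and $3^k\ge q$, and maps $\pi_{uv}:\Sigma\to\Gamma$ for $uv\in Q$. Every fiber of every $\pi_{uv}$ has size $2^k$. A labeling $\ell$ of $U$ by $\Sigma$ and of $W$ by $\Gamma$ *satisfies* $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, none satisfies more than a $q^{-3}$ fraction.

Let $H$ be the set of all maps $h:\Gamma\to\{1,\dots,q\}$ whose $q$ fibers have equal size. A uniformly random $h\in H$ identifies two given distinct labels with probability $(|\Gamma|/q-1)/(|\Gamma|-1)\le1/q$. Put

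$$A=U\times\Sigma,\qquad B=W\times H\times\{1,\dots,q\},$$

with blocks $\{u\}\times\Sigma$. For each $uv\in Q$, $a\in\Sigma$, and $h\in H$, draw an arc of weight $1/(|Q||H|)$ from $(u,a)$ to $(v,h,h(\pi_{uv}(a)))$. By biregularity and the equality of the fibers, each vertex of $A$ sends $1/|U|$ and each vertex of $B$ receives $K/|B|$. Thus we have a layer.

If $\ell$ satisfies all edges, the sets $S=\{(u,\ell(u)):u\in U\}$ and $T=\{(v,h,h(\ell(v))):v\in W,h\in H\}$ show that the layer is $q$-concentrated.

Now let $\varphi$ be unsatisfiable. A transversal $S$ defines a labeling $\ell$ of $U$. For $v\in W$, let $\mu_v$ be the distribution of $\pi_{uv}(\ell(u))$ for a uniformly random neighbor $u$ of $v$. Giving each $v$ its most likely label shows that

$$\mathbb E_v\sum_{g\in\Gamma}\mu_v(g)^2\le\mathbb E_v\max_g\mu_v(g)\le q^{-3}.$$

The weight that $j=(v,h,c)$ receives from $S$ is $\omega_j=\mu_v(h^{-1}(c))/(|W||H|)$. Separating equal and distinct pairs of labels, we get

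$$|B|\sum_{j\in B}\omega_j^2=q\,\mathbb E_{v,h}\sum_c\mu_v(h^{-1}(c))^2\le q\,(q^{-3}+q^{-1})=1+q^{-2}.$$

Since $\sum_j\omega_j=1$, the Cauchy–Schwarz inequality yields

$$\sum_j\Bigl|\omega_j-\frac1{|B|}\Bigr|\le\Bigl(|B|\sum_j\omega_j^2-1\Bigr)^{1/2}\le\frac1q.$$

Hence the layer is $q$-flat. □

**THEOREM 4.2.** *For every rational $\tau\in(0,1)$ and every $\varepsilon>0$, it is NP-hard to approximate MAX DICUT OVER BASES with load at most $\tau$ within a factor of $\alpha(\tau)+\varepsilon$. This holds even when the digraph is acyclic and the constraints are $|X|=p$ and quotas on disjoint sets.*

*Proof.* Let $q\ge1/\tau$ be a large power of $3$, and form the completion of the layer from Lemma 4.1. If $\varphi$ is satisfiable, take $S$ and $T$ witnessing concentration. Then $S\cup(B\setminus T)$ is feasible, and its cut has weight $1+\lambda(1-1/q)$. Otherwise, the optimum is at most $\lambda+2/q$ by Lemma 3.1. The theorem follows from (3.2). □

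## 5. Algorithm BASECUT

We now show that neither Example 1 nor Theorem 4.2 can be strengthened. Define

$$g(a)=\min\{a,\ \tau+\sigma^2(1-a)\},\qquad0\le a\le1.$$

ALGORITHM BASECUT. Find an optimal solution $x$ of the linear relaxation. Find $y\in P$ with

$$g(x_i)\le y_i\le\max\{g(x_i),\tau\}\quad\text{for all }i\in V. \tag{5.1}$$

Round both $x$ and $y$ by pipage rounding, and output the heavier cut.

The point $y$ exists by the augmentation property, applied with $v_i=g(x_i)$ and a point $u\in P\cap[0,\tau]^V$. We analyze a fixed combination of $F(x)$ and $F(y)$ one arc at a time, a method also used in [Du26] for down-closed constraints. Here the map $g$ must in addition pay for the coordinates that are raised in returning to $P$.

**THEOREM 5.1.** *If the load is at most $\tau$, then BASECUT finds in polynomial time a base whose cut has weight at least $\alpha(\tau)L(x)$. The integrality gap for load at most $\tau$ is exactly $\alpha(\tau)$.*

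*Proof.* In view of section 2 and Example 1, it suffices to prove

$$\sigma^2F(x)+F(y)\ge\sigma L(x).$$

Fix an arc $ij$ and put $a=x_i$, $c=1-x_j$, and $d=1-y_j$. Since $y_i\ge g(a)$, it is enough to show that

$$\sigma^2ac+g(a)\,d\ge\sigma\min\{a,c\}. \tag{5.2}$$

The upper bound in (5.1) gives both

$$d\ge\sigma-\sigma^2c\qquad\text{and}\qquad d\ge\min\{c,\sigma\}.$$

If $g(a)=a$, the first bound shows that the left side of (5.2) is at least $\sigma a$. So assume that $g(a)=\tau+\sigma^2(1-a)$.

If $c\le\sigma$, then $d\ge c$, and the left side of (5.2) is at least

$$c\,(\sigma^2a+g(a))=c\,(1-\sigma+\sigma^2)\ge\sigma c.$$

If $c>\sigma$, then $d\ge\sigma$, and the left side is at least $\sigma\psi(a,c)$, where

$$\psi(a,c)=\sigma ac+\tau+\sigma^2(1-a).$$

This function is nondecreasing in $c$, and it is increasing in $a$ when $c>\sigma$. With $s=\min\{a,c\}$ we thus have $\psi(a,c)\ge\psi(s,c)\ge\psi(s,s)$. Finally,

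$$\psi(s,s)-s=(1-s)\bigl(1-\sigma(1+s)+\sigma^2\bigr)\ge(1-s)(1-\sigma)^2\ge0.$$

This proves (5.2). □

## 6. Given sizes in several groups

Finally, let $V$ be partitioned into groups $V_l$, and require $|X\cap V_l|=p_l$ for each $l$. Now $P$ consists of the points of $[0,1]^V$ with the prescribed group sums, and load at most $\tau$ means that $p_l\le\tau|V_l|$ for all $l$.

If every group is to be bisected, the reflection argument of [AHS01, section 6.2] applies unchanged and gives the factor $0.5$. We show that this factor is lost once smaller sizes are also allowed.

### 6.1. The integrality gap

Let $\tau\le1/2$, and put

$$\rho=\frac\tau\sigma\le1,\qquad\kappa=\frac{\sigma}{2\sqrt\sigma-1}>1,\qquad\chi(a,c)=ac+(1-a)(1-\rho c).$$

Then $\beta(\tau)=1/(1+\kappa)$. Since $1+\rho=1/\sigma$,

$$\chi(s,s)=1-\frac{s(1-s)}\sigma=\frac s\kappa+\Bigl(1-\frac s{\sqrt\sigma}\Bigr)^2. \tag{6.1}$$

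**THEOREM 6.1.** *Let $\tau\in(0,1/2]$ be rational, and suppose that $p_l\le\tau|V_l|$ for all $l$. One can find in polynomial time a feasible cut of weight at least $\beta(\tau)$ times the optimum of the linear relaxation. The integrality gap equals $\beta(\tau)$, even for instances with three groups.*

*Proof.* Let $x$ be an optimal fractional solution, and put $f(a)=\min\{a,\kappa(1-a)\}$. In each group,

$$\sum_{i\in V_l}f(x_i)\le p_l\le\rho(|V_l|-p_l)=\sum_{i\in V_l}\rho(1-x_i).$$

Starting from the values $f(x_i)$ and raising coordinates one at a time, we therefore find $y\in P$ with

$$f(x_i)\le y_i\le\max\{f(x_i),\rho(1-x_i)\}.$$

Round $x$ and $y$ and keep the heavier cut. All computations can be done exactly in $\mathbb Q(\sqrt\sigma)$.

We claim that $\kappa F(x)+F(y)\ge L(x)$. For an arc $ij$, put again $a=x_i$, $c=1-x_j$, and $d=1-y_j$. Then $d\ge1-\kappa c$ and $d\ge\min\{c,1-\rho c\}$, and we need

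$$\kappa ac+f(a)\,d\ge\min\{a,c\}. \tag{6.2}$$

If $f(a)=a$, the first bound on $d$ makes the left side at least $a$. Otherwise $f(a)=\kappa(1-a)$ and $a>1/2$. If $c\le\sigma$, then $d\ge c$, and the left side is at least $\kappa c\ge c$.

If $c>\sigma$, then $d\ge1-\rho c$, and the left side is at least $\kappa\chi(a,c)$. The function $\chi$ is increasing in $a$ when $c>\sigma$, and nondecreasing in $c$ when $a\ge1/2$. For $s=\min\{a,c\}>1/2$, (6.1) gives

$$\chi(a,c)\ge\chi(s,c)\ge\chi(s,s)\ge s/\kappa.$$

This proves (6.2) and hence the first assertion.

For the matching example, take a rational $s\in(\sigma,1)$ and put $s'=1-\rho s$. Then $0<s'<s$ and $s-s'=(s-\sigma)/\sigma$. Take an integer $q\ge\max\{1/\tau,1/(1-s)\}$, and choose $N$ so that all the sizes below are integers. The groups are as follows.

- $V_1=A$, where $|A|=q$ and $p_1=1$.
- $V_2=B\cup C$, where $|B|=(s-\sigma)N$, $|C|=\sigma N$, and $p_2=(1-1/q)|B|+(1-s)|C|$. Note that $p_2\le\tau sN=\tau|V_2|$.
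- $V_3$ consists of a set $R$ of $N$ vertices and enough isolated vertices that $p_3=sN$ is at most $\tau|V_3|$.

Put $w_1=s(s-s')$ and $w_2=s'$, so that $w_1+w_2=\chi(s,s)$. Draw all arcs from $A$ to $B$ with weight $w_1/|B|$ each, all arcs from $A$ to $R$ with weight $w_2/|R|$ each, and all arcs from $R$ to $C$ with equal weights summing to $1$.

Assign the values $1/q$, $1-1/q$, $1-s$, and $s$ to $A$, $B$, $C$, and $R$, respectively, and $0$ to the isolated vertices. This point lies in $P$ and has $L=w_1+w_2+s$.

For a feasible set $X$, put $t=|B\setminus X|/|B|$ and $r=|X\cap R|/|R|\le s$. By the equation for $V_2$, the fraction of $C$ outside $X$ is $s-(t-1/q)(s-s')$. Hence

$$\begin{aligned}w(\delta(X))&\le w_1t+w_2(1-r)+r\bigl(s-t(s-s')\bigr)+1/q\\&=s'+(s-s')\bigl(st+r(1-t)\bigr)+1/q\ \le\ w_1+w_2+1/q.\end{aligned}$$

The gap is thus at most $(\chi(s,s)+1/q)/(\chi(s,s)+s)$. Let $q\to\infty$ and then $s\to\sqrt\sigma$. By (6.1), the limit is $1/(1+\kappa)$. □

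### 6.2. Hardness below 0.5

The next theorem shows that, for $\tau=1/2$, the loss of the factor $0.5$ is not peculiar to the linear relaxation. Its proof places two hard layers of very different accuracies inside the preceding example.

**THEOREM 6.2.** *There is an $\varepsilon_0>0$ such that it is NP-hard to approximate the heaviest cut with $|X\cap V_l|=p_l$ for all $l$ within a factor of $1/2-\varepsilon_0$, even if $p_l\le|V_l|/2$ for all $l$. The number of groups is part of the input.*

*Proof.* Apply Lemma 4.1 twice to the same formula $\varphi$. With parameter $9$ we obtain a layer $(A',R,w')$ having $m$ blocks of constant size $K\ge9$. With a power of three $q>21K$ we obtain a layer $(A,B_0,w^0)$. Put

$$N=|B_0|,\qquad b=\frac1K,\qquad\gamma=1-2b,\qquad\theta=b+\frac{17\gamma}9=\frac{17-25b}9.$$

Form $B$ by splitting each vertex of $B_0$ into $m(K-2)$ twins. Partition $B$ into sets $B_u$, one for each block $u$ of $A'$, each containing $K-2$ twins of every vertex. For every $a\in A'$, create a *cell* of $N$ new vertices. Let $C_u$ be the union of the cells of block $u$, and let $C=\bigcup_uC_u$. Thus $|B_u|=(K-2)N$ and $|C_u|=KN$.

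The groups are

- the blocks of $A$ and of $A'$, each with prescribed size $1$;
- the sets $B_u\cup C_u$, each with prescribed size $(K-1)N$;
- the set $R$ together with $|R|$ isolated vertices, with prescribed size $8|R|/9$.

No prescribed size exceeds half of its group. There are four families of arcs:

1. the split layer from $A$ to $B$, with weights multiplied by $\theta$;
2. all arcs from $B$ to $C$, with equal weights summing to $1$;
3. the layer from $A'$ to $R$, with weights multiplied by $b$;
4. for $v\in R$ and $a\in A'$, all arcs from $v$ to the cell of $a$, with equal weights summing to $b\,w'(a,v)$.

In the fourth family, each vertex of $R$ sends $1/|R|$ and each vertex of $C$ receives $1/|C|$.

*The satisfiable case.* Let $(S,T)$ and $(S',T')$ witness the concentration of $(A,B_0,w^0)$ and $(A',R,w')$. Put into $X$ the sets $S$, $S'$, and $R\setminus T'$, the twins of $B_0\setminus T$, and the cells of $S'$. The four families contribute

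$$\theta,\qquad(1-1/q)(1-b),\qquad b,\qquad8/9.$$

For the last value, note that $w'(S',R\setminus T')=0$, so no weight goes from $R\setminus T'$ to a chosen cell.

To make $X$ feasible, add $(K-2)N/q$ further vertices of each $C_u$. These form at most a $1/q$ fraction of $C$, and every vertex of $C$ receives total weight $2/|C|$. The loss is at most $2/q$, so the optimum is at least

$$\theta+\frac{17}9-\frac3q=2\theta+\frac{25b}9-\frac3q. \tag{6.3}$$

*The unsatisfiable case.* Let $X$ be feasible. Put $r=|X\cap R|/|R|\le8/9$ and $z_u=|X\cap B_u|/|B_u|$, and let $z$ be the average of the $z_u$. For $a\in A'$, let $x_a$ be the fraction of its cell that lies in $X$. The equation for $B_u\cup C_u$ gives

$$\sum_{a\in u}(1-x_a)=1+(K-2)z_u,\qquad\text{and hence}\qquad\sum_{a\in u}x_a\ge1. \tag{6.4}$$

In particular, the fraction of $C$ outside $X$ is $b+\gamma z$. As both layers are flat, the first three families contribute at most

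$$\theta(1-z+1/q)+z(b+\gamma z)+b(1-r+1/9). \tag{6.5}$$

To bound the contribution $D$ of the fourth, put $\eta_a=m\,w'(a,X\cap R)\in[0,1]$. Then

$$D=\frac bm\sum_{a\in A'}(1-x_a)\eta_a,\qquad\frac bm\sum_{a\in A'}\eta_a=r.$$

By flatness, the average of $\eta_a$ over any transversal lies within $1/9$ of $r$. This applies to the transversals that minimize and maximize $\eta_a$ in every block. By (6.4),

$$\sum_{a\in u}x_a\eta_a\ge\min_{a\in u}\eta_a,\qquad\sum_{a\in u}(1-x_a)\eta_a\le\max_{a\in u}\eta_a+(K-2)z_u.$$

Averaging over $u$ gives $D\le r-b(r-1/9)$ and $D\le b(r+1/9)+\gamma z$. Together these say that

$$D\le b(r+1/9)+\gamma\min\{r,z\}. \tag{6.6}$$

For $0\le z\le1$ we have $z^2+\min\{8/9,z\}\le17z/9$. This is immediate when $z\le8/9$, and otherwise amounts to $(z-1)(z-8/9)\le0$. Adding (6.5) and (6.6), and using $\theta<2$, we obtain

$$w(\delta(X))\le\theta(1-z)+z\Bigl(b+\frac{17\gamma}9\Bigr)+\frac{11b}9+\frac2q=\theta+\frac{11b}9+\frac2q. \tag{6.7}$$

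The value (6.3) exceeds twice the value (6.7) by $b/3-7/q$, which is positive since $q>21K$. Neither value depends on $\varphi$, so their ratio is a constant smaller than $1/2$. The theorem follows. □

Unless P = NP, the threshold for groups with $p_l\le|V_l|/2$ therefore lies between $2/(3+\sqrt2)$ and $1/2-\varepsilon_0$. We have not determined its exact value, nor the integrality gap for two groups.
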